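# Lower Bounds for Focussed Information Criteria

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The focussed information criterion (FIC) judges a submodel by the difference between its estimate of a scalar focus parameter and that of the wide model. We show that this design limits what the criterion can achieve, however it is tuned. All results concern maximal risk in the Gaussian limit experiment.

Suppose first that at most $s$ of the $q$ open parameters are non-zero, and that their information matrix has bounded condition number. For every model list and every non-random penalty added to the squared difference, the guaranteed gain over the wide model tends to zero as $s$ grows, uniformly in $q$. The same holds for smoothed FIC and plug-in model averaging. Yet with orthogonal, equally weighted parameters, thresholding reduces the relevant risk to a fraction $O(s^2\log q/q)$.

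Next consider nested models whose variances span a ratio $\kappa$, with bounded ratios between neighbours. Relative to the smallest correct model, the FIC inflates risk by a factor of order $\kappa$. The best selector that scores each model by an arbitrary function of its difference from the wide model has a factor of exact order $\sqrt\kappa$. If scores may use $r$ common reference models, the best factor is $\kappa^{1/(2r)}$, up to a logarithm.

KEY WORDS: *focussed information criterion, Lepski's method, linear functional, minimax lower bound, model averaging, sparsity*

## 1. Introduction and summary

The focussed information criterion of Claeskens and Hjort (2003) estimates the mean squared error of each submodel's estimator of a chosen parameter, and selects the submodel with the smallest estimate. The variances are known in the limit. The data therefore enter a model's score through one number, its estimated bias, which is the difference between its estimate and that of the wide model. This article asks how much can be gained by using that number differently. We first review related work and then summarise the answers.

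*1.1. Focussed criteria and adaptive estimation.* Claeskens and Hjort (2003, Section 5.4) pointed out that other estimates of squared bias lead to other criteria, and many have since been studied. They include the truncated FIC (Claeskens and Hjort, 2008) and the median and quantile versions of Cunen and Hjort (2020). Selection may also be replaced by averaging, with exponential weights (Hjort and Claeskens, 2003) or with weights minimising an estimated risk (Liu, 2015). See Claeskens and Hjort (2026) for a review.

For global squared error loss, a change of penalty is a powerful remedy. A logarithmic penalty lets all-subsets selection profit from sparsity (Foster and George, 1994; Birgé and Massart, 2001). In bandwidth selection under integrated squared error, Lacour, Massart and Rivoirard (2017) show that a penalised comparison with the single least smoothed estimator is enough for optimality. One might expect the same for a scalar focus.

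The known adaptive methods for linear functionals work differently, however. Along a nested sequence they compare many pairs of estimators; see Lepski (1990), Goldenshluger and Lepski (2008), and Laurent, Ludeña and Prieur (2008). Golubev (2004) gives another alternative to unbiased risk estimation. Under sparsity, the optimal methods threshold individual coordinates; see Cai and Low (2004), Collier, Comminges and Tsybakov (2017), and Xie and Huang (2025).

The lower bounds in that literature apply to all estimators, as with the logarithmic price of adaptation in Lepski (1990) and Brown and Low (1996). The same is true of the trade-offs between a narrow and a wide model in Bickel (1984) and Armstrong, Kline and Sun (2024). Leeb and Pötscher (2008) show that consistent selection is costly. None of these results tells us whether a well-tuned FIC could match the adaptive methods, and we know of no earlier lower bound that does.

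*1.2. The present paper.* We show that it cannot, and that the gap is polynomial. Section 2 describes the limit experiment and the classes of criteria.

Section 3 treats sparse departures from the narrow model. Our main result says that, for designs of bounded condition number, no fixed penalty secures more than a vanishing gain over the wide model as the number of non-zero parameters grows. This holds however many superfluous parameters there are, and for averaging as well as selection. We also give bounds for scores that are merely monotone in the absolute estimated bias.

Section 4 treats selection among nested models, with arbitrary measurable scores. When neighbouring variances are comparable, we find the order of the best attainable risk ratio and a modified FIC that attains it. We also find, up to a logarithm, what each further reference model is worth. Section 5 discusses the scope of the results, and the proofs are in Section 6.

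## 2. Criteria in the limit experiment

*2.1. The framework.* We use the limit experiment of Claeskens and Hjort (2003, Sections 3.1 and 6.1). One observes $D\sim{\rm N}_q(\delta,K)$, with $K$ known and positive definite, and estimates $\psi=\omega^{\rm t}\delta$ for a known $\omega\ne0$. Submodel $S\subset\{1,\ldots,q\}$ sets $\delta_j=0$ for $j\notin S$. The empty set is the narrow model and the full set is the wide model. We choose units so that $\omega^{\rm t}K\omega=1$, and write

$$Z=K^{-1/2}D=a+\varepsilon,\qquad a=K^{-1/2}\delta,\qquad w=K^{1/2}\omega,\qquad N=w^{\rm t}\varepsilon .$$

Then $\varepsilon\sim{\rm N}_q(0,I)$, $|w|=1$, $\psi=w^{\rm t}a$, and $N$ is standard normal.

Let $H_S$ be the orthogonal projection onto the span of the vectors $K^{-1/2}e_j$, $j\in S$. Submodel $S$ estimates $\psi$ by $w^{\rm t}H_SZ$. Its *discrepancy* from the wide estimate $w^{\rm t}Z$ is

$$B_S=h_S^{\rm t}Z,\qquad\text{where}\quad h_S=(I-H_S)w,\quad u_S=|h_S|^2=h_S^{\rm t}w. \tag{2.1}$$

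In this notation ${\rm FIC}_S=B_S^2+2(1-u_S)$.

A selection or averaging procedure gives weights $p_S(Z)$, summing to one, to the models in some list. Its estimate is $w^{\rm t}Z-B(Z)$, where $B(z)=\sum_Sp_S(z)h_S^{\rm t}z$. The limiting risk for the focus parameter is $\tau_0^2+R(\delta)$, where

$$R(\delta)={\rm E}\{N-B(Z)\}^2. \tag{2.2}$$

The term $\tau_0^2$ comes from the protected parameters and is common to all procedures. The wide model has $R(\delta)=1$ for all $\delta$. For a linear focus in the normal linear model with known variance, this description is exact at every sample size.

*2.2. Three classes of criteria.* Below, the list, penalties and score functions may depend in any way on $q$, $K$, $\omega$, $\tau_0$ and on the parameter set over which risk is maximised. They may not depend on the data.

A *penalised procedure* is any of the following, with minimisers chosen measurably.

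- **(P1)** Select a model minimising $B_S^2+c_S$, for arbitrary real penalties $c_S$.
- **(P2)** Average with weights proportional to $\exp\{-\lambda(B_S^2+c_S)\}$, for some $\lambda>0$.
- **(P3)** Average with weights $p$ minimising $(\sum_Sp_SB_S)^2+c(p)$ over the simplex, for some continuous convex function $c$.

Class (P1) contains the FIC, its versions with complexity penalties, and the versions that estimate $\delta\delta^{\rm t}$ by $c_1DD^{\rm t}-c_2K$ for constants $c_1>0$ and $c_2$. Class (P2) contains the smoothed FIC. Class (P3) contains plug-in averaging, for which $c(p)=|\sum_Sp_SH_Sw|^2$, and its unbiased version, for which $c(p)=1-2\sum_Sp_Su_S$.

A *monotone criterion* selects the model minimising $f_S(|B_S|)$, where each $f_S$ is non-decreasing. Ties go to the smaller $|B_S|$, and then follow a fixed ordering. With this convention the truncated, median and quantile FIC are monotone criteria.

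A *criterion with $r$ references* fixes at most $r$ models, the wide model among them. The score of $S$ is any measurable function, which may depend on $S$, of the differences between the estimate from $S$ and the reference estimates. The smallest score wins, and ties are broken by a fixed ordering or as for monotone criteria. The case $r=1$ allows all scores of the form $f_S(B_S)$.

## 3. Sparse departures from the narrow model

Let $\Delta_s$ be the set of $\delta$ with at most $s$ non-zero components. When $s$ is much smaller than $q$, the wide model estimates many parameters needlessly, and selection ought to pay.

*3.1. Arbitrary penalties.* Let $\chi$ be the ratio of the largest to the smallest eigenvalue of $K$. Rescaling the components of $\delta$ does not change the problem, so $\chi$ may be computed after any such rescaling. In particular, we may take $\chi=1$ whenever $K$ is diagonal.

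RESULT 1. *There is an absolute constant $C$ with the following property. Let $0<\eta<1$ and $s\ge C\chi^8\eta^{-34}$. For every $q$, $K$ and $\omega$, every list of submodels, and every penalised procedure of type (P1), (P2) or (P3),*

$$\sup_{\delta\in\Delta_s}R(\delta)\ge1-\eta .$$

The constant 1 cannot be increased, since always using the wide model is a procedure of type (P1). We have not optimised the exponents. What matters is that the required $s$ does not depend on $q$.

The proof shows that a penalised procedure reacts to a few randomly placed non-zero parameters almost exactly as it reacts to an error in the wide estimate. To gain, it would have to remove the error and keep the signal. We establish this for all penalties at once, using a single prior that does not depend on the procedure.

*3.2. Other estimates of squared bias.* For monotone criteria, one non-zero parameter already prevents the maximal risk from becoming small.

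RESULT 2. *(a) For every $q$, $K$ and $\omega$, every list, and every monotone criterion,*

$$\sup_{\delta\in\Delta_1}R(\delta)\ge1/20 .$$

*(b) Let $K=I$ and $\omega=q^{-1/2}(1,\ldots,1)^{\rm t}$, and let the list contain all $2^q$ subsets. Consider a monotone criterion whose $f_S$ depends on $S$ only through $|S|$. For $2\le s\le q/2$ and an absolute constant $C$,*

$$\sup_{\delta\in\Delta_s}R(\delta)\ge1-C\frac{\sqrt{\log s}}{s}-Cs\sqrt{\frac{\log q}{q}} .$$

Part (b) applies to the truncated, median and quantile FIC, since their score functions depend on $S$ only through $u_S=1-|S|/q$.

*3.3. Comparison with thresholding.* These bounds do not reflect any difficulty in the estimation problem itself. In the setting of Result 2(b), with $q\ge2$, select $\widehat S=\{j:|Z_j|>2\sqrt{\log q}\}$. The following calculation is standard. Each non-zero coordinate contributes an error of at most $(|\varepsilon_j|+2\sqrt{\log q})/\sqrt q$. The zero coordinates contribute an independent, centred error with variance at most ${\rm E}\,N^2I\{|N|>2\sqrt{\log q}\}\le2/q$. Hence

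$$\sup_{\delta\in\Delta_s}R(\delta)\le\frac{s^2(1+2\sqrt{\log q})^2+2}{q}. \tag{3.1}$$

Now let $s\to\infty$, arbitrarily slowly, with $s^2\log q=o(q)$. The maximal risk of thresholding tends to 0. The smallest maximal risk among all penalised procedures tends to 1, and so does that among the criteria of Result 2(b). For $s=1$, every monotone criterion is worse than thresholding by a factor of order at least $q/\log q$.

## 4. Nested models

Now let the list be $\emptyset=S_0\subset S_1\subset\cdots\subset S_m=\{1,\ldots,q\}$. Write $\sigma_k^2=\tau_0^2+1-u_{S_k}$ for the limiting variance under model $S_k$, and assume $0<\sigma_0<\cdots<\sigma_m$. For a given selector, put

$$R_k=\sup\{\tau_0^2+R(\delta):\delta_j=0\text{ for }j\notin S_k\}.$$

This is its maximal risk when $S_k$ is correct. Minimaxity of the normal mean gives $R_k\ge\sigma_k^2$.

*4.1. Two good models cannot both be exploited.* Suppose one model is far more precise than a second, which in turn is far more precise than the wide model. The next result shows that a criterion cannot obtain the benefit of both without a reference model in that range.

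RESULT 3. *There is an absolute constant $\eta_0>0$ with the following property. Let $i<k<l$, and consider a criterion whose references include none of $S_i,\ldots,S_{l-1}$. Then*

$$R_i\ge\eta_0\sigma_k^2\qquad\text{or}\qquad R_k\ge\eta_0\sigma_l^2 .$$

With $l=m$ this applies to every criterion of the form $f_S(B_S)$, and it has force already for a list of three models.

*4.2. The best attainable risk ratio.* Define

$$\kappa=\sigma_m^2/\sigma_0^2,\qquad Q=\max_{0\le k\le m}R_k/\sigma_k^2 .$$

Thus $Q$ is the largest inflation of risk caused by not knowing the smallest correct model. Let $Q_r^*$ be the infimum of $Q$ over all criteria with $r$ references.

For the FIC itself, $Q$ is of order $\kappa$. The winner must score no worse than the wide model, so $|B(Z)|\le\sqrt2$. By (2.2), for every $\delta$,

$$0.05<{\rm E}(|N|-\sqrt2)_+^2\le R(\delta)\le(1+\sqrt2)^2 .$$

RESULT 4. *Suppose that $\sigma_{k+1}^2\le\Gamma\sigma_k^2$ for all $k$. There are positive constants $c$ and $C$, depending only on $\Gamma$, such that*

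$$c\,\kappa^{1/2}\le Q_1^*\le C\kappa^{1/2},$$

*and, for every $r\ge1$,*

$$c\,\kappa^{1/(2r)}\le Q_r^*\le C\kappa^{1/(2r)}\log(e\kappa).$$

The order $\kappa^{1/2}$ is attained within (P1). Let $k_*$ be the first index with $\sigma_{k_*}^2\ge\sigma_0\sigma_m$, and minimise

$$B_{S_k}^2+8\sigma_m^2\log(\sigma_k^2/\sigma_{k_*}^2)\qquad\text{over }k\ge k_* . \tag{4.1}$$

This rule discards the smallest models altogether. Result 4 shows that no way of scoring them against the wide model would improve the order of $Q$.

As an illustration, let one protected and $q$ ordered open parameters contribute equal variances. Then $\kappa=q+1$ and $\Gamma=2$. The FIC has a ratio of order $q$, and the best criterion based on the same discrepancies has order $\sqrt q$. A second reference gives $q^{1/4}$, up to a logarithm. About $\log q$ references give the logarithmic ratio familiar from Lepski's method. Conversely, a ratio bounded by a fixed power of $\log q$ requires at least a constant times $\log q/\log\log q$ references.

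## 5. Discussion

*5.1. The benchmark.* The FIC aims at the model with the smallest risk, which may be a biased model. That risk is no larger than the risk of the smallest correct model. The lower bounds of Result 4 therefore also hold against this stronger benchmark. The upper bounds are claimed only for $Q$.

*5.2. Which parameters cause the trouble.* Our bounds are for maximal risk, and do not conflict with the gains that the FIC can make near the narrow model. The troublesome parameters need not be hard to detect, however. In the setting of Section 3.3, with $\eta$ fixed, every non-zero parameter used in the proof of Result 1 is of order $\sqrt q$ times its own standard error. Thresholding identifies all of them with probability tending to one. The penalised procedure misses them because each is small compared with the standard error of the wide estimate.

*5.3. What is not covered.* Data-dependent penalties and lists fall outside our classes. Examples are empirical Bayes penalties and preliminary screening, and (3.1) shows that screening can escape the bounds. Criteria averaged over many foci are also outside the classes.

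We do not know whether the constant in Result 2(a) tends to 1 over $\Delta_s$, as $s$ grows, for arbitrary monotone criteria and lists. Nor have we found the true rate in Result 1, or closed the logarithmic gap in Result 4 for $r\ge2$.

## 6. Proofs

*6.1. Proof of Result 1.* We use Maurey's random sparsification (Pisier, 1981), the inequality of Chapman and Robbins (1951), and the Gumbel representation of exponential weights. The idea of making a minimiser stable by averaging over small perturbations is familiar from spin glass theory; see Panchenko (2013).

Put

$$t=\tfrac12\sqrt\eta,\qquad L=\lceil8/t^3\rceil,\qquad V=1+3\chi+t^2L^2,\qquad M=\lfloor84^6V^4t^{-18}\rfloor+1 .$$

Then $V\le85\chi t^{-4}$ and $M\ge L$. Also $3M^2\le C\chi^8\eta^{-34}$ for an absolute $C$, so it suffices to prove the bound for $s=3M^2$. The choice of $M$ gives

$$21V^{2/3}M^{-1/6}<t^3/4. \tag{6.1}$$

*Step 1: the prior.* Let $\alpha=K^{1/2}w$. Draw $J$ with $\Pr\{J=j\}=\alpha_j^2/|\alpha|^2$, and put $\xi=(|\alpha|^2/\alpha_J)K^{-1/2}e_J$. Then ${\rm E}\xi=w$ and, for any fixed vector $h$,

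$${\rm E}(h^{\rm t}\xi)^2\le|\alpha|^2h^{\rm t}K^{-1}h\le\chi|h|^2 .$$

A *packet* $Y$ is $t$ times the mean of $M$ independent copies of $\xi$. The vector $K^{1/2}Y$ has at most $M$ non-zero components, and

$${\rm E}Y=tw,\qquad{\rm Var}(h^{\rm t}Y)\le\chi|h|^2/M. \tag{6.2}$$

Draw $i$ and $k$ uniformly from $\{0,\ldots,M-1\}$, and $l$ uniformly from $\{0,\ldots,L-1\}$. Let $\rho=(1-1/M)^{1/2}$, so that $\frac12\le\rho^i\le1$. With all indices, packets and $\varepsilon$ independent, define

$$a=\rho^i\Big\{\sum_{j=1}^k(Y_j-Y_j')+\sum_{j=1}^lY_j''\Big\},$$

$$Z=a+\varepsilon,\qquad Z^+=Z+\rho^iY,\qquad Z^\circ=Z+\rho^itw .$$

Both $K^{1/2}a$ and $K^{1/2}(a+\rho^iY)$ lie in $\Delta_{3M^2}$. By (6.2), for every fixed $h$ and conditionally on any values of $i,k,l$,

$${\rm E}(h^{\rm t}Z^+)^2\le V|h|^2,\qquad{\rm E}(h^{\rm t}Z^\circ)^2\le V|h|^2. \tag{6.3}$$

Steps 2 to 5 show that every penalised procedure satisfies

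$${\rm E}|B(Z^+)-B(Z^\circ)|\le21V^{2/3}M^{-1/6}. \tag{6.4}$$

*Step 2: the minimiser at $Z^\circ$ nearly minimises at $Z^+$.* Procedures (P1) and (P3) minimise $(h^{\rm t}z)^2+c$ over a compact set of pairs $(h,c)$ with $|h|\le1$. Subtract a constant so that the smallest $c$ is zero, and let $F(z)$ be the minimum. Then $0\le F(z)\le(h_*^{\rm t}z)^2$ for a fixed $h_*$ with $|h_*|\le1$. By (6.3), the conditional means of $F(Z^+)$ and $F(Z^\circ)$ given $i,k,l$ lie in $[0,V]$.

Let $(h',c')$ be the minimiser chosen at $Z^\circ$. Put

$$b=B(Z^+),\qquad b'=h'^{\rm t}Z^+,\qquad G=b'^2+c'-F(Z^+)\ge0 .$$

Given all variables except $Y$, the difference $Z^+-Z^\circ=\rho^i(Y-tw)$ has mean zero. Thus (6.2) gives

$${\rm E}(b'^2+c')\le{\rm E}F(Z^\circ)+\chi/M,\qquad{\rm E}|b'-B(Z^\circ)|\le(\chi/M)^{1/2}. \tag{6.5}$$

Take one more independent packet $Y'$, and put

$$Z^*=Z^\circ+\rho^i(Y-Y')=Z^++\rho^i(tw-Y').$$

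Trying the minimiser for $Z^+$ at $Z^*$ gives, in the same way, ${\rm E}F(Z^*)\le{\rm E}F(Z^+)+\chi/M$. On the other hand, $Z^*$ is distributed as $Z^\circ$ with $k$ raised by one. The average over $k$ telescopes, so ${\rm E}F(Z^*)\ge{\rm E}F(Z^\circ)-V/M$. Combining these two inequalities with (6.5),

$${\rm E}G\le(V+2\chi)/M\le2V/M. \tag{6.6}$$

*Step 3: proof of (6.4) for (P3).* Evaluate the objective at $Z^+$, using the midpoint of the weight vectors chosen at $Z^+$ and $Z^\circ$. Convexity of the penalty gives

$$F(Z^+)\le F(Z^+)+\tfrac12G-\tfrac14(b-b')^2 .$$

Hence ${\rm E}|b-b'|\le2(V/M)^{1/2}$, and (6.4) follows from (6.5).

*Step 4: proof of (6.4) for (P1).* Here we must rule out near ties between models with quite different discrepancies. Let $h$ belong to the model selected at $Z^+$, so that $b=h^{\rm t}Z^+$, and put $d=bh-b'h'$.

Let $W\sim{\rm N}_q(0,I)$ be independent of everything else, and put $\widetilde Z=\rho Z^++M^{-1/2}W$. Trying both models at $\widetilde Z$ gives

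$$F(\widetilde Z)\le F(Z^+)+G+\frac{2\rho}{\sqrt M}\min(bh^{\rm t}W,\,b'h'^{\rm t}W)+\frac{(h^{\rm t}W)^2+(h'^{\rm t}W)^2}{M}.$$

The mean of the minimum over $W$ is $-|d|/\sqrt{2\pi}$, and $2\rho/\sqrt{2\pi}>\frac12$. Moreover, $\widetilde Z$ is distributed as $Z^+$ with $i$ raised by one. Telescoping over $i$ gives ${\rm E}F(\widetilde Z)\ge{\rm E}F(Z^+)-V/M$. With (6.6),

$${\rm E}|d|\le2\sqrt M\,\{{\rm E}G+(V+2)/M\}\le8V/\sqrt M. \tag{6.7}$$

Next we pass from $d$ to $b-b'$. By (2.1), $|h|^2=h^{\rm t}w$ and $|h'|^2=h'^{\rm t}w$. Therefore

$$d^{\rm t}\{bh+b'(h'-w)\}=|h|^2\,b(b-b').$$

Both $h$ and $h'-w$ have length at most one. If $|b|\ge|b'|$, it follows that $|h|^2|b-b'|\le2|d|$. If $|b'|>|b|$, the same holds with $h'$ in place of $h$.

Fix $u_0=(V/M)^{1/3}$, and consider whichever of the two models has the larger absolute discrepancy at $Z^+$. There are two cases.

- If its $u_S$ exceeds $u_0$, then $|b-b'|\le2|d|/u_0$.
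- Otherwise, let $(h_0,c_0)$ have the smallest penalty among the listed models with $u_S\le u_0$. This pair is non-random. The model under consideration has penalty at least $c_0$, and score at most $F(Z^+)+G\le(h_0^{\rm t}Z^+)^2+c_0+G$. Hence $|b-b'|\le2\{(h_0^{\rm t}Z^+)^2+G\}^{1/2}$.

By (6.3), (6.6) and (6.7),

$${\rm E}|b-b'|\le\frac{16V}{u_0\sqrt M}+2\Big(Vu_0+\frac{2V}{M}\Big)^{1/2}\le20V^{2/3}M^{-1/6}.$$

Together with (6.5), this proves (6.4).

*Step 5: proof of (6.4) for (P2).* Let $g_S$ be independent standard Gumbel variables. The minimiser of $B_S^2+c_S-g_S/\lambda$ equals $S$ with probability proportional to $\exp\{-\lambda(B_S^2+c_S)\}$. So the function $B$ of a (P2) procedure is a mixture of such functions for (P1) procedures. The joint law of $(Z^+,Z^\circ)$ does not depend on the penalties, and (6.4) follows by averaging.

*Step 6: conclusion.* Suppose that $R(\delta)\le1-\eta=1-4t^2$ throughout $\Delta_{3M^2}$. Fix such a $\delta$ and a number $x\in[t/2,t]$. Shifting $Z$ by $xw$ has likelihood ratio $\exp(xN-x^2/2)$. The Cauchy–Schwarz inequality therefore gives

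$$\begin{aligned}x-{\rm E}_\delta\{B(Z+xw)-B(Z)\}&={\rm E}_\delta\big[\{N-B(Z)\}(e^{xN-x^2/2}-1)\big]\\&\le(1-4t^2)^{1/2}(e^{x^2}-1)^{1/2}\\&\le x(1-2t^2)(1+t^2)\le x(1-t^2).\end{aligned}$$

Take $x=\rho^it$ and average over the prior. This yields

$${\rm E}B(Z^\circ)-{\rm E}B(Z)\ge t^3/2 .$$

Also $|{\rm E}_\delta B(Z)|\le R(\delta)^{1/2}\le1$ on $\Delta_{3M^2}$, and $Z^+$ is distributed as $Z$ with $l$ raised by one. Telescoping over $l$ gives

$${\rm E}B(Z^+)-{\rm E}B(Z)\le2/L\le t^3/4 .$$

Thus ${\rm E}B(Z^\circ)-{\rm E}B(Z^+)\ge t^3/4$, which contradicts (6.1) and (6.4). ■

*6.2. Proof of Result 2.* (a) Let $S^*$ minimise $f_S(\frac12)$ over the list. If $|B_{S^*}|\le\frac12<|B_S|$, then

$$f_{S^*}(|B_{S^*}|)\le f_{S^*}(\tfrac12)\le f_S(\tfrac12)\le f_S(|B_S|),$$

so $S$ is not selected. Hence $|B_{S^*}|\le\frac12$ implies $|B(Z)|\le\frac12$.

Write $h=h_{S^*}$ and $u=u_{S^*}$. The vectors $K^{-1/2}e_j$ form a basis, so some $\delta\in\Delta_1$ has $h^{\rm t}a=-3u/2$; if $h=0$, take $\delta=0$. Then $B_{S^*}=u(N-\frac32)+\zeta$, where $\zeta=(h-uw)^{\rm t}\varepsilon$. This variable is independent of $N$, and is normal with mean zero and variance $u(1-u)\le\frac14$.

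Given $N\in[1,2]$, the event $|B_{S^*}|\le\frac12$ says that $\zeta$ lies in a closed interval of length one containing zero. Its conditional probability is at least $\Phi(2)-\frac12>0.477$. Therefore

$$R(\delta)\ge0.477\int_1^2(x-\tfrac12)^2\phi(x)\,{\rm d}x>0.477\times0.115>1/20 .$$

(b) Here $B_S=\sum_{j\notin S}Z_j/\sqrt q$. Let $A=2\sqrt{\log s}$. Choose $y_1,\ldots,y_{s-1}$ so that every point of $[-A,A]$ is within $A/(s-1)$ of one of them. Put $\delta_j=\sqrt q(A+y_j)$ for $j<s$ and $\delta_j=0$ for $j>s$, and choose $\delta_s$ so that $\psi=A$. Define

$$e_q=s\max_j|\varepsilon_j|/\sqrt q,\qquad N_k=N-q^{-1/2}\sum_{j=s+1}^{s+k}\varepsilon_j\quad(0\le k\le q-s).$$

The $N_k$ are partial sums of the $\varepsilon_j/\sqrt q$, taken in a suitable order. By Lévy's inequality, the event $E=\{\max_k|N_k|\le A\}$ has probability at least $1-2/s^2$.

On $E$, every size $k\ge1$ has a model with $|B_S|\le A/(s-1)+e_q$. For $k\le q-s+1$, take $S=\{j\}\cup\{s+1,\ldots,s+k-1\}$ with $j<s$. Then $B_S=N_{k-1}-y_j-\varepsilon_j/\sqrt q$, and we choose $y_j$ nearest to $N_{k-1}$. For larger $k$, omit only coordinates with $\delta_j=0$. Fewer than $s$ are omitted, so $|B_S|\le e_q$.

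The winner has the smallest $|B_S|$ among models of its size. On $E$ it therefore either satisfies this bound or is the narrow model, whose absolute error is $A\ge|N|$. In both cases the squared error is at least $N^2-2|N|\{A/(s-1)+e_q\}$. Hence

$$R(\delta)\ge1-\frac{\sqrt6}{s}-\frac{2A}{s-1}-2({\rm E}e_q^2)^{1/2}.$$

The claim follows because ${\rm E}\max_j\varepsilon_j^2=O(\log q)$. ■

*6.3. Proof of Result 3.* The argument splices two data sets together, as in the fooling set method of communication complexity (Kushilevitz and Nisan, 1997).

Write $T_j=w^{\rm t}H_{S_j}Z$, and let $\widehat T$ be the selected estimate. The vectors $(H_{S_j}-H_{S_{j-1}})w$ are orthogonal and non-zero. The increments $X_j=T_j-T_{j-1}$ are therefore independent ${\rm N}(\beta_j,\sigma_j^2-\sigma_{j-1}^2)$ variables. When $S_k$ is correct, $\beta_j=0$ for $j>k$, while $\beta_1,\ldots,\beta_k$ can take any values.

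Rescale so that $\sigma_l=1$. Suppose that $R_i\le\eta\sigma_k^2$ and $R_k\le\eta$. Then also $\sigma_i^2\le\eta\sigma_k^2$ and $\sigma_k^2\le\eta$. We derive a contradiction for small $\eta$. Below, $o(1)$ is bounded by a universal function of $\eta$ that tends to zero with $\eta$. Under a correct $S_j$ we have ${\rm E}(\widehat T-T_j)^2\le4R_j$, so Chebyshev's inequality gives

$$\Pr\{|\widehat T-T_i|>\eta^{1/4}\sigma_k\}=o(1)\quad\text{when }S_i\text{ is correct}, \tag{6.8}$$

$$\Pr\{|\widehat T-T_k|>\eta^{1/4}\}=o(1)\quad\text{when }S_k\text{ is correct}. \tag{6.9}$$

Split the differences $T_l-T_j$ into three vectors:

- $x$ contains those with $i\le j<k$;
- $y$ contains those with $k\le j\le l$;
- $v$ contains all the others.

By the assumption on the references, the score of model $j$ depends only on $T_l-T_j$ and $v$. Let $F_0(x,v)$ be the best score among models $j<k$, and let $d_0(x,v)$ be the value of $T_l-T_j$ for the model attaining it. Define $F_1(y,v)$ and $d_1(y,v)$ in the same way for models $j\ge k$. We include the tie-breaking rule in the scores, so that they are totally ordered and $F_0\ne F_1$.

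*Two mixtures.* Under $P_0$, all $\beta_j$ vanish, except that $\beta_i$ is uniform on $[-A,A]$ if $i\ge1$. Under $P_1$, in addition, $\beta_k$ is an independent centred normal variable, with variance chosen so that $X_k\sim{\rm N}(0,1)$. Then (6.8) holds under $P_0$ and (6.9) under $P_1$.

The vector $v$ depends on $(x,y)$ only through a common term $x_i$ in its components with $j<i$. Those components also contain $\beta_i$. Deleting the term $x_i$ from them changes the law of $(x,y,v)$ by at most ${\rm E}|x_i|/(2A)$ in total variation. Take $A$ so large that this is below $\eta$ for both laws. We may then assume that $v$ is independent of $(x,y)$, with the same distribution under $P_0$ and $P_1$.

*Under $P_0$ a small model wins.* The variable $x_i-y_k=T_k-T_i$ is independent of $(y,v)$, and is normal with variance at least $(1-\eta)\sigma_k^2$. Hence

$$P_0\{|d_1(y,v)-x_i|\le\eta^{1/4}\sigma_k\}=o(1).$$

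By (6.8), with $P_0$-probability $1-o(1)$,

$$F_0(x,v)<F_1(y,v)\qquad\text{and}\qquad|d_0(x,v)-x_i|\le\eta^{1/4}. \tag{6.10}$$

*Splicing.* Under $P_0$, let $(x',y')$ be an independent copy of $(x,y)$, used with the same $v$. Suppose (6.10) holds for both copies. The smaller of $F_0(x,v)$ and $F_0(x',v)$ then lies below both values of $F_1$. So either $F_0(x',v)<F_1(y,v)$ or $F_0(x,v)<F_1(y',v)$. By symmetry, the first event has probability at least $\frac12-o(1)$.

Let $P^*$ be the law of $(x',y,v)$, and apply the criterion to these data. With probability at least $\frac12-o(1)$, the difference $T_k-\widehat T=d_0(x',v)-y_k$ is within $\eta^{1/4}$ of $x_i'-y_k$. The latter variable is normal with variance $2-\sigma_i^2-\sigma_k^2$, which exceeds one for small $\eta$. So the event $E=\{|\widehat T-T_k|>\eta^{1/4}\}$ satisfies

$$P^*(E)\ge\tfrac12-o(1),\qquad P_1(E)=o(1). \tag{6.11}$$

*The spliced law is close to $P_1$.* The vectors $y$, $v$ and $(x_j-x_{k-1})_{i\le j<k}$ have the same joint law under $P^*$ and $P_1$. Given them, $x_{k-1}$ is ${\rm N}(0,1-\sigma_{k-1}^2)$ under $P^*$ and ${\rm N}(y_k,1)$ under $P_1$. For $\eta\le\frac12$, therefore,

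$${\rm KL}(P^*\,\|\,P_1)=\tfrac12\{{\rm E}y_k^2-\sigma_{k-1}^2-\log(1-\sigma_{k-1}^2)\}\le1 .$$

The data processing inequality gives $P^*(E)\log\{1/P_1(E)\}\le1+\log2$. This contradicts (6.11) once $\eta$ is below an absolute constant. ■

*6.4. Proof of Result 4.* We keep the notation $T_j$ and $\widehat T$. The constant $C$ may change from line to line.

*The lower bound.* Cut the sequence $0,\ldots,m$ after each reference index. This gives at most $r$ blocks, each with a reference only at its right end. The variance ratio across a cut is at most $\Gamma$. Hence some block $\{i,\ldots,l\}$ has $\sigma_l^2/\sigma_i^2\ge\kappa^{1/r}/\Gamma$.

If $\sigma_l/\sigma_i\le\Gamma$, then $\kappa^{1/(2r)}\le\Gamma^{3/2}$, and the bound follows from $Q\ge1$. Otherwise let $k$ be the first index with $\sigma_k^2\ge\sigma_i\sigma_l$. Then $\sigma_k^2\le\Gamma\sigma_i\sigma_l<\sigma_l^2$, so $i<k<l$. Result 3 gives

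$$Q\ge\eta_0\min\Big(\frac{\sigma_k^2}{\sigma_i^2},\frac{\sigma_l^2}{\sigma_k^2}\Big)\ge\frac{\eta_0\sigma_l}{\Gamma\sigma_i}\ge\eta_0\Gamma^{-3/2}\kappa^{1/(2r)}.$$

*The upper bound for one reference.* Use (4.1). Rescale so that $\sigma_m=1$, and write $\sigma_*=\sigma_{k_*}$. Then $\kappa^{-1/2}\le\sigma_*^2\le\Gamma\kappa^{-1/2}$.

Let $S_k$ be correct, with $k\ge k_*$. Comparing the winner with $S_k$ gives ${\rm E}(T_m-\widehat T)^2\le1+8\log(\sigma_k^2/\sigma_*^2)$. Hence

$$R_k\le4+16\log(\sigma_k^2/\sigma_*^2)\le16\sigma_k^2/\sigma_*^2\le16\kappa^{1/2}\sigma_k^2 .$$

Now let $S_k$ be correct, with $k<k_*$. Then $(T_j-\psi)_{j\ge k_*}$ is a centred Gaussian martingale with variances at most $\sigma_j^2$. If the winner's variance lies in $[2^n\sigma_*^2,2^{n+1}\sigma_*^2)$, comparison with $S_{k_*}$ gives $(T_m-T_{k_*})^2\ge8n\log2$. This has probability at most $16^{-n}$. The Cauchy–Schwarz inequality and Doob's fourth moment inequality give

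$$R_k\le\sigma_0^2+C\sum_{n\ge0}2^{n+1}\sigma_*^2\,4^{-n}\le C\sigma_*^2\le C\kappa^{1/2}\sigma_k^2 .$$

*The upper bound for $r$ references.* We adapt Lepski's rule so that only every second model on its grid is a reference. We may assume $r\le\log(e\kappa)$. Otherwise replace $r$ by $\lfloor\log(e\kappa)\rfloor$, for which $\kappa^{1/(2r)}\le e^{1/2}$.

For $j=1,\ldots,2r$, let $k_j$ be the first index with $\sigma_{k_j}^2\ge\sigma_0^2\kappa^{j/(2r)}$. Put $U_j=T_{k_j}$ and $t^2=8\log(e\kappa)$. The references are the models $S_{k_j}$ with $j$ even; note that $k_{2r}=m$. We use three terms.

- Indices $j<j'$ *agree* if $|U_j-U_{j'}|\le t\sigma_{k_{j'}}$.
- Index $j$ is *eligible* if it agrees with every even $j'>j$.
- An odd index $j\ge3$ is *flagged* if it does not agree with $j-1$.

Give $j$ the score $\infty$ if it is ineligible, $-j$ if it is eligible and flagged, and $j$ otherwise. A model receives the smallest score among its indices, and models off the grid receive $\infty$. This is a criterion with $r$ references. Index $2r$ is always eligible, so the winner is eligible and $|\widehat T-T_m|\le t\sigma_m$.

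Let $S_k$ be correct, and let $j$ be the first index with $k_j\ge k$. Then $\sigma_{k_j}^2\le\Gamma\kappa^{1/(2r)}\sigma_k^2$. Let $E$ be the event that all pairs among $j,\ldots,2r$ agree. These models are unbiased, so $\Pr(E^c)\le2r^2e^{-t^2/2}\le\kappa^{-2}$.

On $E$, index $j$ is eligible and no larger index is flagged. The winning index is therefore at most $j$. Suppose it is smaller than $j$. If $j$ is even, the winner agrees with $j$. If $j$ is odd, then $j$ is not flagged, since otherwise it would have won. So $j$ agrees with $j-1$, and the winner either equals $j-1$ or agrees with it. In all cases $|\widehat T-U_j|\le2t\sigma_{k_j}$ on $E$.

Using the Cauchy–Schwarz inequality on $E^c$, we conclude that

$$R_k\le Ct^2\sigma_{k_j}^2+Ct^2\sigma_m^2\Pr(E^c)^{1/2}\le C\kappa^{1/(2r)}\log(e\kappa)\,\sigma_k^2 .\qquad■$$
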